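# Subgroup Codes and a Square-Root Law for Universal Distributed Multiplication of Nonsingular Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders observe one pair of nonsingular $m\times m$ matrices $A,B$ over $\mathbb F_q$, and a receiver must compute $A^\intercal B$, or a function of it, with a small probability of error. We study a multiplicative form of the Körner–Marton scheme, in which encoders with shared randomness send cosets of the subgroup $\mathrm{SL}_{m-k}$. Our main result is a converse for arbitrary codes. If the product is expressed in random bases known only to the receiver, every code of sum rate $R$ can be simulated, with error exponentially small in $m$, by the subgroup code with $k=O(R/m+1)$. In this setting the subgroup code is therefore optimal, up to a constant factor and $O(m)$ symbols, for every distribution and every function of the product. If the receiver has a list of $q^h$ candidates that is unknown to the encoders, the optimal sum rate is $\Theta(m\sqrt h)$, whereas sums need only $2h+O(1)$. Without side information, a sum rate $o(m^2)$ suffices exactly when the product has entropy $o(m^2)$, and the optimal worst-case sum rate for symmetric products is $m^2+o(m^2)$.

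## I. Introduction

A matrix product is often much simpler than its factors. Two dense matrices may be almost inverse to each other, their product may be symmetric, or a receiver may already know most of its entries. When the factors are stored at different nodes, one would like the communication cost to reflect the uncertainty about the product alone.

For addition, the scheme of Körner and Marton [1] does this. If $A+B$ lies in a list of size $q^h$, each encoder sends $h+O(1)$ random parity checks, and neither needs to know the list. Malak [2], [3] applied this scheme to nonlinear mappings of $A$ and $B$ to compute $A^\intercal B$. She obtained gains over Slepian–Wolf coding [4] for special correlation structures, and gave a condition under which the sum rate $2H(A^\intercal B)$ is achieved. This leaves two questions. Which code plays for products the role that linear codes play for sums? How far is the best possible rate from twice the entropy of the product?

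We answer both, up to constant factors, for one pair of large nonsingular matrices and for universal encoders, meaning encoders that do not share the receiver's knowledge about the product. Our contributions are the following.

- We give a subgroup code and prove that it simulates every other code of comparable rate when only the receiver knows the bases (Propositions 1 and 2). This determines the order of the optimal rate for every distribution and function in that setting (Corollary 1).
- We prove that the optimal sum rate for lists of size $q^h$ is $\Theta(m\sqrt h)$. The leading constant is between $\sqrt2$ and $2$ when $1\ll h\ll m^2$ (Proposition 3). We also find the extra cost of singular factors (Proposition 4).
- For nonsingular factors and no side information, we characterize the sources that admit a sum rate $o(m^2)$ (Corollary 2). We also find the first-order optimal rates for symmetric products (Proposition 5).

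**Connections to the state of the art.** The schemes of [2], [3], [5] embed the function in an abelian group. Codes over certain non-abelian groups were studied in [6]. Han and Kobayashi [7] and Kuzuoka and Watanabe [8] identified classes of functions that force Slepian–Wolf rates, and [3] adapts converses of this kind to matrix products. In our list setting, each factor has conditional entropy at most $h$ given the other, so cut-set arguments cannot give more than $2h$.

Sparse products can be recovered from sketches [9], and a square-root dependence on output sparsity is known for Boolean products [10]. Amsel et al. [11] showed that about $\sqrt{\log|\mathcal L|}$ two-sided matrix-vector queries suffice to approximate a real matrix within a finite family $\mathcal L$. Our Lemma 3 is an exact, nonadaptive, finite-field counterpart of their result.

Our converse combines the density-restoring partitions of Göös, Pitassi and Watson [12] with Gowers's convolution bound [13] and with mixing in linear groups. Lemmas 1 and 2 are versions of results of Ellis, Kindler and Lifshitz [14] and Evra, Kindler and Lifshitz [15], which build on [16]. We include proofs, and borrow from those works the averaging operators, the splitting of frequency pairs, and the passage from matrices to the group. The only nonstandard result we use without proof is a dimension bound from [17].

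**Notation.** Logarithms, entropies and rates are in base $q$, where $q$ is any prime power. Implied constants are absolute unless subscripted. Let $\mathcal G=\mathrm{GL}_m(\mathbb F_q)$, and recall that $|\mathcal G|\ge q^{m^2}/4$. We write $\operatorname{col}$ and $\operatorname{row}$ for column and row spaces, and $e(\cdot)$ for a fixed nontrivial additive character of $\mathbb F_q$. Norms and convolutions use the uniform probability measure.

## II. System Model and Main Results

Encoder 1 observes $A$ and encoder 2 observes $B$. Both matrices are in $\mathcal G$, except in Proposition 4. We put
$$X=A^\intercal,\qquad Y=B,\qquad D=XY .$$
The encoders and the receiver share a random seed that is independent of the sources. Encoder $i$ sends one of $q^{R_i}$ messages, and the sum rate is $R=R_1+R_2$. The encoding maps are arbitrary.

### A. Distributed Computation of Functions of the Product

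For $0\le k\le m$, let $\mathcal S_k=\{\operatorname{diag}(I_k,T):\det T=1\}$. A *$k$-cell* is a set $x\mathcal S_ky$ with $x,y\in\mathcal G$. The $k$-cells containing $D$ are the sets $W\mathcal S_kW^{-1}D$. For uniform $W\in\mathcal G$, this set is uniform among them, and we call it a *random $k$-cell around $D$*. Such a cell specifies $\det D$, together with $k$ linear combinations of the rows of $D$ and $k$ of its columns.

**Proposition 1. (The subgroup code.)** *With rates $R_1=R_2\le 2mk-k^2+1$, the receiver obtains a random $k$-cell around $D$, for every $A,B\in\mathcal G$.*

*Proof.* Let the seed be a uniform $G\in\mathcal G$. The encoders send the cosets $XG\mathcal S_k$ and $\mathcal S_kG^{-1}Y$. Their product is $W\mathcal S_kW^{-1}D$, where $W=XG$ is uniform. The index of $\mathcal S_k$ is at most $q^{m^2-(m-k)^2+1}$. ∎

We next define the source for the converse. Let $Z$ have any distribution on $\mathcal G$. Let $L,M,X$ be uniform on $\mathcal G$, independent of each other and of $Z$. Define $Y$ by
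$$XY=LZM, \tag{1}$$
and give $(L,M)$ to the receiver. We call this the *masked source*. The receiver's *view* consists of the seed, $L$, $M$ and the two messages.

A code that serves source (1) for every fixed $L,M$, with the same encoders, also serves the masked source. A converse for the masked source therefore applies to all encoders that are universal over changes of basis.

**Proposition 2. (The subgroup code simulates every code.)** *There are absolute constants $c\in(0,1/10)$ and $m_0$ with the following property. Let $m\ge m_0$, consider any encoders of sum rate $R\le cm^2$, and put*
$$k=\lfloor 10R/m\rfloor+3 .$$
*There is a randomized map, depending only on the encoders, such that for every $z\in\mathcal G$ its output on a random $k$-cell around $z$ is within total variation distance $2q^{-m/10}$ of the receiver's view in the masked source with $Z=z$.*

*Proof.* See Appendix A. ∎

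The proof uses only that the messages partition $\mathcal G\times\mathcal G$ into at most $q^R$ product sets. It therefore also covers encoders that hear each other over any number of rounds.

Fix a distribution of $Z$ and a function $\varphi$. Let $k(\eta)$ be the least $k$ for which $\varphi(Z)$ can be estimated from a random $k$-cell around $Z$ with error probability at most $\eta$. Let $R(\eta)$ be the least sum rate at which the receiver of the masked source can do the same. The encoders may know both the distribution and $\varphi$.

**Corollary 1.** *For $m\ge m_0$, every distribution of $Z$, every $\varphi$ and every $\eta\ge 0$,*
$$c\,m\,\big(k(\eta+2q^{-m/10})-3\big)\ \le\ R(\eta)\ \le\ 4m\,k(\eta)+2 .$$

*Proof.* For the upper bound, use Proposition 1 and multiply the cell by $L^{-1}$ and $M^{-1}$. For the lower bound, run the decoder on the simulated view of Proposition 2. If $R(\eta)>cm^2$, use $k(\cdot)\le m$ instead. ∎

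The masks cannot simply be removed. If $D$ lies in a subgroup of size $q^h$ known to the encoders, then $X$ and $Y^{-1}$ lie in the same coset. Each encoder can then send its position in that coset with $h$ symbols.

### B. Distributed Computation of Square Matrices

Let $R^*(h,\eta)$ be the least sum rate of a pair of encoders with the following property. For every list $\mathcal L$ of at most $q^h$ matrices, some decoder recovers $D$ with error probability at most $\eta$, for every $A,B\in\mathcal G$ with $D\in\mathcal L$.

**Proposition 3. (A square-root law.)** *Let $1\le h\le m^2$ and $0<\eta\le1/4$. For every integer $1\le t\le m/2$ with $t(t+1)/2\le h$,*
$$t(m-2t)-2\ \le\ R^*(h,\eta)\ \le\ 2m\sqrt h+O\big(m\log_2(h/\eta)\big). \tag{2}$$
*In particular, $R^*(h,\eta)\ge m\sqrt{2h}-O(m+h)$, and $R^*(h,1/4)=\Theta(m\sqrt h)$ for $m\ge8$.*

*Proof.* See Appendix B. ∎

The optimal universal rate is thus of the order of the geometric mean of $h$ and $m^2$. The upper bound also applies to a known source without side information.

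**Corollary 2.** *Consider any sequence of joint distributions of nonsingular $A,B$, with $m\to\infty$. Deterministic codes with sum rate $o(m^2)$ and vanishing error probability exist if and only if $H(A^\intercal B)=o(m^2)$.*

*Proof.* Necessity follows from Fano's inequality. For sufficiency, put $\eta=\max\{1,\sqrt{H(D)}\}/m$ and $h=\max\{1,H(D)/\eta\}=o(m^2)$. At most $q^h$ products have probability at least $q^{-h}$. By Markov's inequality, $D$ is one of them with probability at least $1-\eta$. Apply (2) and fix the best seed. ∎

Hence the gain over Slepian–Wolf coding is unbounded for every nonsingular source with $H(A,B)=\Omega(m^2)$ and $H(A^\intercal B)=o(m^2)$.

We now allow singular factors. Define $R^*_\kappa(h)$ as we defined $R^*(h,1/4)$, but over all $m\times m$ matrices $A,B$ of rank at least $m-\kappa$.

**Proposition 4. (Singular factors.)** *For $m\ge8$, $1\le h\le m^2$ and $0\le\kappa\le m$,*
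$$R^*_\kappa(h)=\Theta\big(m\sqrt h+\kappa\min\{h,m\}\big).$$

*Proof.* See Appendix C. ∎

### C. Distributed Computation of Symmetric Matrices

Symmetric products are a principal case of [2]. For them, a different subgroup attains the cut-set bound to first order.

**Proposition 5. (Symmetric products.)** *Fix $0<\eta<1/2$. There is a code with $R_1,R_2\le m^2/2+O_\eta(m^{3/2})$ whose error probability is at most $\eta$ for every $A,B\in\mathcal G$ with $A^\intercal B$ symmetric. Every code with this error guarantee has $R_1,R_2\ge m(m-1)/2-1$.*

*Proof.* See Appendix D. ∎

The converse already holds when $A$ is uniform and $D$ is an independent uniform nonsingular symmetric matrix. For that source, the optimal sum rate is $2H(A^\intercal B)+o(m^2)$, while $H(A,B)=3m^2/2+O(m)$.

**Discussion.** Our codes act on one pair of large matrices with a small probability of error. We do not claim vanishing block error over arbitrarily long sequences at fixed $m$, which is the criterion of [2]. The converses in Propositions 2–4 are stated for universal encoders or masked sources. Open problems include the exact constant in (2), an extension of Proposition 2 to block codes, and the optimal rate for a general known source without side information.

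## Appendix

### A. Proof of Proposition 2

We first show that the product of two suitably spread sets is almost uniform on a cell. We then refine the messages of an arbitrary code until both sets are spread. Throughout, $c$ is sufficiently small and $m_0$ is sufficiently large.

**1) A level inequality.** Expand a complex function on a matrix space as
$$f(X)=\sum_\Theta\hat f(\Theta)\,e(\operatorname{tr}\Theta^\intercal X).$$
Let $f^{=d}$ and $f^{\le d}$ be the parts with $\operatorname{rank}\Theta=d$ and $\operatorname{rank}\Theta\le d$.

A *restriction* fixes the value of $u^\intercal X$ or of $Xv$ for one nonzero vector. After a change of basis it fixes one row or column, so the result is again a function on a matrix space. Fixing $u^\intercal X$ replaces the frequency $\Theta$ by $\Theta$ modulo $u$. This lowers its rank by one if $u\in\operatorname{col}\Theta$, and preserves its rank otherwise.

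Fix $\gamma,\lambda>0$. Let $\mathcal F(b)$ consist of the functions, on matrix spaces of any size, such that

- $|f|\le bq^\lambda$ everywhere, and
- the mean of $|f|$ after any $j\ge0$ successive restrictions is at most $bq^{\gamma j}$.

This class is convex and translation invariant. One restriction maps it into $\mathcal F(bq^\gamma)$.

**Lemma 1.** *If $f\in\mathcal F(1)$, then $\|f^{=d}\|_2\le q^{(\gamma+32\lceil\sqrt\lambda\rceil)d}$ for all $d\ge0$.*

*Proof.* Define
$$w_d=\sup\|f^{=d}\|_2,\qquad K_d=\sup\frac{\|f^{=d}\|_4^2}{\|f^{=d}\|_2},$$
where the suprema are over $\mathcal F(1)$ and $0/0=0$. Then $K_0=w_0\le1$ and $w_d\le q^{\lambda/2}$.

Fix $f\in\mathcal F(1)$ and $d\ge1$, and put $g=f^{=d}$. For subspaces $U,V$ of dimensions $i,j\le d$, let $g_{U,V}$ be the part of $g$ with $\operatorname{col}\Theta\supseteq U$ and $\operatorname{row}\Theta\supseteq V$. Write $r=\max\{i,j\}$.

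*(a) Lowering the rank.* For $u\neq0$, let $T_uf(X)=\mathbb Ef(X+yz^\intercal)$, where $z$ is uniform and $y$ is uniform subject to $u^\intercal y=1$. This operator multiplies $\hat f(\Theta)$ by $0$ if $u\in\operatorname{col}\Theta$, and by $q^{-\operatorname{rank}\Theta}$ otherwise. Therefore
$$E_{u,d}=(1-q^dT_u)(1-q^{d-1}T_u)$$
retains every $\Theta$ with $u\in\operatorname{col}\Theta$, and removes all other $\Theta$ of rank $d-1$ or $d$. It is a combination of translations of total absolute weight at most $q^{3d}$, so it maps $\mathcal F(b)$ into $\mathcal F(bq^{3d})$.

Let $r\ge1$, and assume $i\ge j$ by symmetry. Applying the transposed operators to $f$, for a basis of $V$, gives a function whose rank-$d$ part is $g_{0,V}$. Next choose a nonzero $u\in U$, apply $E_{u,d}$, and fix $u^\intercal X$. The rank-$(d-1)$ part of the result is exactly the restriction of $g_{\langle u\rangle,V}$. Repeat with $U/\langle u\rangle$ and $d-1$, and so on.

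After $r$ rounds, each restriction of $g_{U,V}$ to given values of $u^\intercal X$, $u\in U$, is the rank-$(d-r)$ part of a member of $\mathcal F(q^{6dr+\gamma r})$. Averaging over these values gives
$$\|g_{U,V}\|_4^4\le\big(q^{6dr+\gamma r}K_{d-r}\big)^2\,\|g_{U,V}\|_2^2 . \tag{3}$$

*(b) The fourth moment.* We have $\|g\|_4^4=\sum_\Phi|\widehat{g^2}(\Phi)|^2$, where
$$\widehat{g^2}(\Phi)=\sum_{\Theta_1+\Theta_2=\Phi}\hat g(\Theta_1)\hat g(\Theta_2).$$
Call a pair $(\Theta_1,\Theta_2)$ *clean* if $\operatorname{col}\Theta_1\cap\operatorname{col}\Theta_2\cap\operatorname{col}\Phi=0$ and the same holds for row spaces. Let $\sigma(\Phi)$ be the contribution of the clean pairs. Write $\Delta\prec\Theta$ if $\operatorname{col}\Delta\subseteq\operatorname{col}\Theta$ and $\operatorname{row}\Delta\subseteq\operatorname{row}\Theta$.

For a clean pair, the kernels of $\Theta_1,\Theta_2,\Phi$ span the domain. Put $J_s=\operatorname{col}\Theta_s\cap\operatorname{col}\Phi$ for $s=1,2$. Then $\Phi$ maps $\ker\Theta_2$ into $J_1$ and $\ker\Theta_1$ into $J_2$, and $J_1\cap J_2=0$. Hence $\operatorname{col}\Phi=J_1\oplus J_2$. Let $\Delta_1,\Delta_2$ be the components of $\Phi$ in this direct sum. Since $\Delta_s$ vanishes on $\ker\Theta_s$, we obtain
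$$\Phi=\Delta_1+\Delta_2,\qquad \Delta_s\prec\Theta_s,\qquad \Delta_s\prec\Phi .$$

Put $\omega(\Delta)=\sum_{\Theta\succ\Delta}|\hat g(\Theta)|^2$, so that $\sum_\Delta\omega(\Delta)=q^{d^2}\|g\|_2^2$. By Cauchy–Schwarz,
$$|\sigma(\Phi)|\le\sum_{\Delta\prec\Phi}\sqrt{\omega(\Delta)\,\omega(\Phi-\Delta)}.$$
Only matrices $\Phi$ of rank at most $2d$ contribute, and for these the sum has at most $q^{4d^2}$ terms. Hence $\sum_\Phi|\sigma(\Phi)|^2\le q^{6d^2}\|g\|_2^4$.

Möbius inversion on subspaces, with $\mu(U)=(-1)^iq^{i(i-1)/2}$, gives
$$\widehat{g^2}(\Phi)=\sigma(\Phi)-\sum_{\substack{U\subseteq\operatorname{col}\Phi,\ V\subseteq\operatorname{row}\Phi\\ (U,V)\ne(0,0)}}\mu(U)\mu(V)\,\widehat{g_{U,V}^2}(\Phi).$$
For fixed dimensions $(i,j)$, there are at most $q^{4dr}$ terms, each with $|\mu(U)\mu(V)|\le q^{dr}$. Summing over all $U,V$ of these dimensions gives $\sum\|g_{U,V}\|_2^2\le q^{2dr}\|g\|_2^2$. By Cauchy–Schwarz and (3), the $(i,j)$ terms therefore have $\ell^2$ norm in $\Phi$ at most
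$$q^{10dr+\gamma r}K_{d-r}\|g\|_2 .$$
There are $2r+1\le q^{2dr}$ pairs $(i,j)$ for each $r$. The triangle inequality now yields
$$K_d\le q^{3d^2}w_d+\sum_{r=1}^dq^{12dr+\gamma r}K_{d-r}.$$
We have $12dr+14(d-r)^2\le14d^2-2dr$ and $q^{-11}+\sum_{r\ge1}q^{-2r}<1$. So induction on $d$ gives
$$K_d\le q^{14d^2}\max_{0\le r\le d}q^{\gamma r}w_{d-r}. \tag{4}$$

*(c) Doubling the rank.* The frequencies of $|g|^2$ have rank at most $2d$, and $|f|\in\mathcal F(1)$. Thus
$$\|g\|_2^4=|\langle f,g\rangle|^2\le\mathbb E|f|\cdot\mathbb E\big[|f||g|^2\big]\le\Big(\sum_{s\le2d}w_s\Big)K_d\,\|g\|_2 .$$
With (4), this gives
$$w_d^3\le q^{16d^2}\cdot\max_{s\le2d}w_s\cdot\max_{0\le r\le d}q^{\gamma r}w_{d-r}. \tag{5}$$

Let $N=\lceil\sqrt\lambda\rceil$ and $\phi(d)=(\gamma+32N)d-8d^2$. The slope of $\phi$ is at least $\gamma$ on $[0,2N]$, and $\phi\ge\lambda/2$ on $[N,2N]$. Let
$$\xi=\max_{0\le d\le2N}\big(\log w_d-\phi(d)\big).$$
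If $\xi>0$, the maximum is attained at some $1\le d\le N$. Then (5) gives
$$3(\phi(d)+\xi)\le16d^2+\phi(2d)+\phi(d)+2\xi .$$
Since $\phi(2d)=2\phi(d)-16d^2$, this says $\xi\le0$, a contradiction. The lemma follows for $d\le2N$. For larger $d$ it follows from $w_d\le q^{\lambda/2}$. ∎

**2) Mixing.** For a function on a finite group, let $f_\rho$ be its component in the span of the matrix coefficients of an irreducible representation $\rho$. Plancherel's formula and submultiplicativity of the Frobenius norm give the standard bound [13]
$$\|(f*g)_\rho\|_2^2\le\frac{\|f_\rho\|_2^2\,\|g_\rho\|_2^2}{\dim\rho}. \tag{6}$$

The *level* of an irreducible representation of $\mathrm{GL}_n(\mathbb F_q)$, $n\ge3$, is the least $d$ such that its twist by some character of the determinant occurs in the permutation representation on $(\mathbb F_q^n)^d$. By Guralnick, Larsen and Tiep [17, Theorem 1.2], a representation of level $d$ satisfies
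$$\dim\rho\ge q^{d(n-d)}\ \text{ if } d<n/2,\qquad \dim\rho\ge q^{n^2/4-2}\ \text{ if } d\ge n/2. \tag{7}$$

A decomposition $\mathbb F_q^m=E\oplus F$ defines a *standard subgroup* $\mathcal K\cong\mathrm{GL}(F)$, which fixes $E$ pointwise and preserves $F$. Its *depth* is $\dim E$. A further decomposition $F=E'\oplus F'$ defines a standard subgroup $\mathcal K'\subseteq\mathcal K$ of *relative depth* $\dim E'$.

A nonempty set $S\subseteq x\mathcal K$ is *spread* if
$$\frac{|S\cap x'\mathcal K'|}{|\mathcal K'|}\le q^{jm/8}\,\frac{|S|}{|\mathcal K|}$$
for every $j$, every such $\mathcal K'$ of relative depth $j$, and every $x'$. For $T\subseteq\mathcal Ky$, use the cosets $\mathcal K'y'$ instead.

**Lemma 2.** *Let $\mathcal K$ have depth $\ell\le m/10$. Let $S\subseteq x\mathcal K$ and $T\subseteq\mathcal Ky$ be spread, with constant determinant on each. Suppose their densities $\alpha=|S|/|\mathcal K|$ and $\beta=|T|/|\mathcal K|$ satisfy $\alpha\beta\ge q^{-2cm^2}$. Then the product of independent uniform elements of $S$ and $T$ is within total variation distance $q^{-m/10}$ of the uniform distribution on an $\ell$-cell.*

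*Proof.* Translate both sets into $\mathcal K=\mathrm{GL}_n(\mathbb F_q)$, where $n=m-\ell$. Put $f=1_S/\alpha$ and $g=1_T/\beta$. A tilde denotes extension by zero to all $n\times n$ matrices.

Consider $j$ restrictions, of the forms $Xv_s=v_s'$ and $u_s^\intercal X=y_s^\intercal$. Choose a decomposition $E'\oplus F'$ with $\dim E'\le j$, such that $E'$ contains all $v_s$ and all $y_s^\intercal$ vanish on $F'$. The invertible solutions then form a union of cosets $x'\mathcal K'$. Hence $\tilde f\in\mathcal F(1)$, with $\gamma=m/8$ and $\lambda=2cm^2$. The same holds for $\tilde g$ by symmetry, and for their products with characters of the determinant.

The quadratic form $p\mapsto\|\tilde p^{\le d}\|_2^2$ on functions on $\mathcal K$ is invariant under left and right translations. By Schur's lemma it equals $\sum_\rho c_\rho\|p_\rho\|_2^2$, with $c_\rho\ge0$.

Suppose $\rho$ occurs in the permutation representation on $(\mathbb F_q^n)^d$, with $d\le n$. Then it has a nonzero matrix coefficient $p$ that depends only on the first $d$ columns. Let $p^\circ$ be the same function of these columns on all matrices, set to zero when they are dependent. Its frequencies have rank at most $d$, and
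$$\|p^\circ\|_2\le\|p\|_2,\qquad \langle\tilde p,p^\circ\rangle\ge\|p\|_2^2/4 .$$
Therefore $c_\rho\ge1/16$. Summing over the twists and using Lemma 1, we get for $1\le d\le n$
$$\sum_{\rho\text{ of level }d}\|f_\rho\|_2^2\le16q(d+1)\,q^{(m/4+64\lceil\sqrt\lambda\rceil)d}\le q^{0.3dm}.$$
The same bound holds for $g$.

By (6) and (7), each level $1\le d\le m/10$ contributes at most $q^{0.6dm-0.8dm}$ to $\|f*g\|_2^2$. The higher levels together contribute at most $q^{-0.08m^2}/(\alpha\beta)$. The total over positive levels is at most $3q^{-m/5}$.

The level-zero part of $f*g$ is the uniform density on the elements of $\mathcal K$ with one fixed determinant. After translating back, this set is an $\ell$-cell. Total variation distance is at most half the $L^2$ distance between the densities, which completes the proof. ∎

**3) Refining the messages.** Let $X,Y$ be independent and uniform on $\mathcal G$, and condition on the seed. For the analysis only, reveal the messages, $\det X$ and $\det Y$. We then reveal more information in rounds.

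At every stage, $(X,Y)$ is conditionally uniform on some $S\times T\subseteq x\mathcal K\times\mathcal Ky$, where $\mathcal K$ is standard of depth $\ell$. Let $\alpha,\beta$ be the two densities. Initially $\mathcal K=\mathcal G$, and $\mathbb E[1/(\alpha\beta)]$ is the number of nonempty product sets, which is at most $q^{R+2}$.

A round for encoder 1 partitions $S$ greedily. While the remaining set is nonempty and not spread, remove its intersection $S_i$ with a coset $x_i\mathcal K_i$ that violates spreadness. Let $j_i\ge1$ be the relative depth of $\mathcal K_i$. A nonempty spread remainder becomes the last part, with $j_i=0$ and $\mathcal K_i=\mathcal K$. Reveal the part containing $X$ and the coset $\mathcal K_iY$, and replace $\mathcal K$ by $\mathcal K_i$.

Let $\delta_i$ be the fraction of $S$ remaining just before $S_i$ was removed. The new density of the first set satisfies $\alpha'\ge q^{j_im/8}\delta_i\alpha$, and
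$$\mathbb E\,\delta_i^{-1/2}\le\int_0^1\delta^{-1/2}\,d\delta=2 .$$
Counting the cosets that meet $T$ shows that $\mathbb E[1/\beta'\mid i]\le1/\beta$.

Alternate these rounds with the symmetric rounds for encoder 2. Stop after two consecutive rounds of relative depth zero, at which point both sets are spread. The number $\tau$ of rounds is then at most $2\ell+2$. By the bounds above and Jensen's inequality,
$$2^{-\tau}\big(q^{\ell m/8}/(\alpha\beta)\big)^{1/2}$$
is a supermartingale, with initial mean at most $q^{(R+2)/2}$. By Markov's inequality, except with probability $q^{-m/10}$ the final state satisfies
$$\frac{\ell m}8+\log\frac1{\alpha\beta}\le R+\frac m5+4\ell+6 .$$
For $m\ge m_0$, this implies $\ell m/10+\log(1/(\alpha\beta))\le R+m/4$. Thus $\ell\le k$, and Lemma 2 applies.

Let $\Pi$ consist of the seed and everything revealed. Let $\mathcal C(\Pi)$ be the cell from Lemma 2. In the exceptional case, put $\mathcal C(\Pi)=\mathcal S_0$ and $\ell=0$. The law of $(\Pi,D)$ is then within $2q^{-m/10}$ of the law obtained by drawing $\Pi$ and then drawing $D$ uniformly from $\mathcal C(\Pi)$.

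**4) Simulation.** Fix $z$. In the masked source, $(X,Y)$ is uniform on $\mathcal G^2$. Given $(X,Y)$, the pair $(L,M)$ is uniform among the $|\mathcal G|$ solutions of $LzM=D$. So it suffices to sample $\Pi$, followed by a uniform element of
$$\{(L,M):LzM\in\mathcal C(\Pi)\}. \tag{8}$$

The simulator samples $\Pi$, whose law does not depend on $z$. Given its input $k$-cell, it chooses a uniform $\ell$-cell $\mathcal C'$ containing that cell. The law of $\mathcal C'$ is invariant under the maps $\mathcal C'\mapsto G\mathcal C'z^{-1}G^{-1}z$, $G\in\mathcal G$. These act transitively on the $\ell$-cells containing $z$, so $\mathcal C'$ is uniform among them.

The simulator then chooses $(L,M)$ uniformly subject to $L\mathcal C'M=\mathcal C(\Pi)$. As $\mathcal C'$ varies, these solution sets partition (8). They have equal sizes, because two-sided multiplication is transitive on $\ell$-cells. Hence $(L,M)$ is uniform on (8). The simulator outputs $(L,M)$, together with the seed and the messages contained in $\Pi$. ∎

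### B. Proof of Proposition 3

**Lemma 3.** *Let $\mathcal L$ be a list of at most $q^h$ matrices in $\mathbb F_q^{m\times m}$, where $h\ge1$. Put $a=\lceil\sqrt h\rceil$ and $k=a+2s$, for an integer $s\ge1$. Let $P\in\mathbb F_q^{k\times m}$ and $Q\in\mathbb F_q^{m\times k}$ be independent and uniform. There is a decoder that recovers each $D\in\mathcal L$ from $(P,PD,Q,DQ)$ with error probability at most $12aq^{-s/2}$.*

*Proof.* Let $p_1,\dots,p_a$ be the first $a$ rows of $P$, and let $P'$ consist of the next $s$ rows. Let $\mathcal L_i$ be the set of $D'\in\mathcal L$ with $p_jD'=p_jD$ for all $j\le i$.

For a row vector $p$, let $\mathcal V_i(p)$ be the set of values taken by $pD'$ on at least $q^{-a}|\mathcal L_i|$ members $D'$ of $\mathcal L_i$. The decoder knows $\mathcal V(p)=\bigcup_{i<a}\mathcal V_i(p)$, which has at most $aq^a$ elements.

Put $\mathcal P_i=\{p:pD\in\mathcal V_i(p)\}$. Since $|\mathcal L_a|\ge1\ge q^{-a^2}|\mathcal L_0|$, some $i<a$ has $p_{i+1}\in\mathcal P_i$. The set $\mathcal P_i$ is independent of $p_{i+1}$. Therefore, except with probability $aq^{-s/2}$, the union $\mathcal P=\bigcup_{i<a}\mathcal P_i$ has density at least $q^{-s/2}$.

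To guess $rD$ for a row vector $r$, the decoder looks for $b\in\mathbb F_q^{1\times s}$ and $y\in\mathcal V(r+bP')$ with
$$yQ=(r+bP')DQ,$$
and outputs $y-bP'D$.

For uniform $r$, the $q^s$ points $r+bP'$ are uniform and pairwise independent. If $\mathcal P$ has the stated density, Chebyshev's inequality shows that they all miss $\mathcal P$ with probability at most $q^{-s/2}$. Some incorrect $y$ passes the test with probability at most $q^s\cdot aq^a\cdot q^{-k}=aq^{-s}$. So the guess fails with probability at most $3aq^{-s/2}$.

By Markov's inequality, more than $3/4$ of all the guesses are correct, except with probability $12aq^{-s/2}$. Distinct matrices agree on at most half of all $r$. Hence $D$ is then the only matrix that agrees with more than $3/4$ of the guesses. ∎

**Achievability.** Choose $s=O(\log_2(h/\eta))$ with $192aq^{-s/2}+q^{-s}\le\eta$, and put $k=a+2s$.

Suppose first that $k\le m$. Encoder 1 sends $W\mathcal S_k$, as in Proposition 1. Encoder 2 sends a random hash of its coset $\mathcal S_kW^{-1}D$, of length $\lceil h\rceil+s$. Given the first message and the list, there are at most $q^h$ candidates for this coset. The receiver identifies it except with probability $q^{-s}$.

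Let $P$ be the first $k$ rows of $W^{-1}$, and let $Q$ be the first $k$ columns of $D^{-1}W$. The two cosets determine $(P,PD,Q,DQ)$, and $(P,Q)$ is uniform subject to $PDQ=I_k$. The receiver multiplies $Q$ on the right by a uniform invertible matrix. The pair then has the law in Lemma 3, conditioned on $PDQ$ being invertible. That event has probability at least $1/16$, so the total error probability is at most $\eta$. The sum rate is at most
$$2mk-k^2+1+\lceil h\rceil+s\le2m\sqrt h+O(ms).$$

If $k>m$, encoder 1 sends $X$ and encoder 2 sends a hash of $Y$ of the same length as before. This costs at most $m^2+h+s+1$. We have $m^2+h=2m\sqrt h+(m-\sqrt h)^2$ and $m-\sqrt h\le2s+1$, so the same bound holds.

**Converse.** Put $n=m-2t$. Let $X,Y$ be independent and uniform in the group of matrices
$$\begin{pmatrix}I_t&U&C\\0&I_n&V\\0&0&I_t\end{pmatrix}.$$
Let $C(D)$ be the corner block of $D$. Tell the receiver all entries of $D$ except those on or below the diagonal of $C(D)$. This gives a list of size $q^{t(t+1)/2}$. Fix a seed for which the average error probability is at most $1/4$.

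Let $S_u$ and $T_v$ be the sets of inputs that produce messages $u$ and $v$, with densities $\alpha_u$ and $\beta_v$. Let $\tau_{uv}(D)$ be the trace of the corner block that the decoder outputs, given these messages and the list of $D$. Put
$$F_{uv}(D)=e\big(\operatorname{tr}C(D)-\tau_{uv}(D)\big).$$
Correct decoding makes this value $1$, so
$$\tfrac12\le\sum_{u,v}\big|\langle1_{S_u}*1_{T_v},F_{uv}\rangle\big| . \tag{9}$$

Within $C$, the function $\tau_{uv}$ depends only on the entries above the diagonal. Thus, as a function of $C$, $F_{uv}$ is a combination of characters $e(\operatorname{tr}\Theta^\intercal C)$ with $\Theta$ unitriangular, hence invertible.

Consider an irreducible representation in which the central subgroup of corner matrices acts by such a character. Take a common eigenvector of the abelian subgroup $U=C=0$. Applying the elements with $V=C=0$ produces eigenvectors whose characters differ from the original by the factors $e(\operatorname{tr}\Theta^\intercal UV)$. These are $q^{tn}$ distinct functions of $V$, so the dimension is at least $q^{tn}$.

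By (6) and Cauchy–Schwarz, the right side of (9) is therefore at most
$$q^{-tn/2}\sum_{u,v}\sqrt{\alpha_u\beta_v}\le q^{(R-tn)/2}.$$
Hence $R\ge tn-2$.

For the bound $m\sqrt{2h}-O(m+h)$, take $t=\lfloor\sqrt{2h}\rfloor-1$. That bound is trivial when this $t$ is not admissible. For the $\Omega(m\sqrt h)$ bound, take $t=\min\{\lfloor\sqrt h\rfloor,\lfloor m/4\rfloor\}$. ∎

### C. Proof of Proposition 4

**Achievability.** Choose $k=O(\sqrt h)$ so that the error in Lemma 3 is at most $1/8$. Let the seed contain uniform matrices $G\in\mathbb F_q^{k\times m}$, $K\in\mathbb F_q^{(\kappa+5)\times m}$ and $T\in\mathbb F_q^{m\times(\lceil h\rceil+5)}$. If $T$ would have more than $m$ columns, use $T=I_m$ instead.

Except with probability $q^{-5}$, $K$ is injective on $\ker X$. Encoder 1 then sends a uniformly random solution $(P,P')$ of
$$PX+P'K=G .$$
This makes $P$ uniform. Encoder 2 sends $GYT$ and $KYT$. The receiver computes $PDT=GYT-P'KYT$. This identifies $PD$ among its at most $q^h$ candidates, except with probability $q^{-5}$.

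The transposed procedure, with independent randomness, gives $(Q,DQ)$. Now apply Lemma 3. The error probability is at most $1/8+4q^{-5}\le1/4$, and the sum rate is $O(km+\kappa\min\{h,m\})$.

**Converse.** Proposition 3 gives $\Omega(m\sqrt h)$. For the second term, assume $\kappa\ge1$ and put $b=\min\{\lfloor h\rfloor,m\}$.

Let $X=[X_1\ X_2]$, where $X_1$ is a fixed $m\times(m-\kappa)$ matrix of full rank. Let the first $b$ rows of $X_2$ be uniform and the other rows zero. Let $Y=\operatorname{diag}(I_{m-\kappa},E_j)$, where the $\kappa\times\kappa$ matrix $E_j$ has a single one, in position $(j,1)$.

The product is fixed apart from one column, which equals column $j$ of $X_2$. It therefore lies in a list of size $q^b$. The second message can be generated from $j$ and the seed. So the first message and the seed determine each of the $\kappa$ independent columns of $X_2$ with error probability at most $1/4$. Fano's inequality gives $R_1=\Omega(\kappa b)$. ∎

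### D. Proof of Proposition 5

**Achievability.** Use the code of Proposition 1, with $\mathcal S_k$ replaced by the group $\mathcal N$ of lower unitriangular matrices. Each encoder sends at most $m(m+1)/2$ symbols, and the receiver obtains $W\mathcal NW^{-1}D$.

Put $\Sigma=W^{-1}DW^{-\intercal}$. The symmetric members of the received set correspond to the strictly lower triangular $N$ for which $N\Sigma$ is symmetric. These $N$ form a vector space.

If the first $i$ rows of such an $N$ vanish, then so do the first $i$ rows, and hence the first $i$ columns, of $N\Sigma$. Row $i+1$ of $N$ is then a null vector of the leading $i\times i$ block $\Sigma_i$ of $\Sigma$. So the space has dimension at most $\sum_{i<m}\operatorname{corank}\Sigma_i$.

The block $\Sigma_i$ represents the nondegenerate form $D$ on a uniform $i$-dimensional subspace $V$. Given that a nonzero $v$ lies in $V$, the probability that $V\subseteq v^\perp$ is at most $q^{1-i}$. Hence
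$$\mathbb E\,q^{\operatorname{corank}\Sigma_i}=\mathbb E|V\cap V^\perp|\le1+q\le q^2 .$$
By Jensen's inequality, the expected dimension is at most $2m$. With probability at least $1-\eta/2$, the receiver therefore has at most $q^{4m/\eta}$ candidates.

The encoders also send the messages of Proposition 3, with an independent seed, $h=\min\{4m/\eta,m^2\}$ and error probability $\eta/2$. These identify $D$ at an additional cost of $O_\eta(m^{3/2})$.

**Converse.** Let $X$ be uniform and let $D$ be an independent uniform nonsingular symmetric matrix. There are at least $q^{m(m-1)/2}$ such matrices, because the products $NN^\intercal$, $N\in\mathcal N$, are distinct. The matrix $Y=X^{-1}D$ is independent of $D$. Given $Y$ and the seed, the decoder has at most $q^{R_1}$ possible outputs. Thus
$$1/2\le q^{R_1-m(m-1)/2}.$$
The bound on $R_2$ is symmetric. ∎
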